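\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Trap}{\textsc{TRAP}}
\newcommand{\Snare}{\textsc{SNARE}}
\newcommand{\Lure}{\textsc{LURE}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cf}{C_{\mathsf{fin}}}

\title{\textbf{\Lure{}: Rational Agreement for Every Coalition Size\\ with Enforceable Deposits and Private Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Snare{} protocol addresses rational agreement among $n=5f{+}1$ players for coalitions of $k$ rational and $t\le f$ Byzantine players totalling up to ${\approx}73\%$. At that size its deposit is of order $\GG/n$, where a double-spend gains $\GG$ and consensus pays $1$. We present \Lure{} (\emph{Leniency through Unobservable Reports of Equivocation}), which has no ceiling on the coalition. We assume partial synchrony, ideal signatures, and private FIFO channels that cannot be handed over. Gains come only from conflicting decisions of correct players, and slashing and rewards are enforced even after a fork.

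We first determine, for every coalition size, the exact deposit needed for $\epsilon$-$(k,t)$-robustness. It never exceeds $\GG/3$. For large $\GG$ it exceeds the deposit stated for \Snare{}, because robustness also covers coalitions in which nobody baits.

Our main result concerns \emph{stability}, the weaker requirement that every profitable deviation has a member who prefers to betray it alone. \Lure{} is stable with deposit $1+O(\GG/n^2)$ for any fixed coalition fraction below $80\%$. Above $60\%$, and for $\GG\ge n^2$, this is optimal up to a constant factor among protocols that fund rewards by slashing. For coalitions of any size, deposit $1+O(\GG\sqrt{\log n/n})$ suffices.
\end{abstract}

\section{Introduction}

The \Snare{} protocol of Ranchal-Pedrosa and Marsh~\cite{snare} carries the baiting mechanism of \Trap{}~\cite{trap} to $n=5f{+}1$. Its main theorem covers coalitions of size $C=k{+}t\le\lfloor(11f{+}2)/3\rfloor$. This ceiling comes from the consensus that selects the rewarded baiter. Above $C=3f$, the mechanism needs $m=\lfloor(C{-}3f{-}1)/2\rfloor{+}1$ members to bait together. They compete for one reward, so the deposit is $\Theta(\GG/n)$ once $m=\Theta(n)$.

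We present \Lure{}, in which baiting pays even when nobody else baits and even when it does not stop the fork. The baiter hides an alarm in a private message that the coalition needs it to send. Each correct recipient can reward the alarm with a signed voucher, so no winner has to be agreed on. A lone baiter can collect $\Theta(n)$ vouchers, each worth a constant fraction of a deposit. This saves a factor of $n$.

The difficulty is that the coalition can fight back. It can test its members on a single correct player, withhold the loot from a detected traitor, and use up the remaining vouchers with alarms of its own. We give two audits that withstand all such strategies. The \emph{sealed audit} has many correct players fix their messages before any alarm is read, and repeats this until cheap tests become too costly. The \emph{lottery audit} handles coalitions that can isolate every correct player. It adds enough noise that one additional baiter stays hard to detect.

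\subsection{Contributions}

The following hold in the model of Section~\ref{sec:model}. We state them for $n=5f{+}1$ and $C>3f$, with $g=\max(1,4f{+}1{-}C)$; Theorem~\ref{thm:main} collects them.

(1) We find the exact deposit for $\epsilon$-$(k,t)$-robustness for every $C\le n$ (Theorem~\ref{thm:robust}). It shows that baiting cannot lower the deposit under that definition, and leads us to study stability.

(2) We prove stability with deposit $1+4\GG/g^2$ (Theorem~\ref{thm:sealed}). For any fixed fraction below $80\%$ this is $1+O(\GG/n^2)$, at the cost of a constant number of message delays.

(3) We prove stability with deposit $1+O(\GG\sqrt{\log n/n})$ for every $C\le n$ (Theorem~\ref{thm:lottery}).

(4) We prove a lower bound for every stable protocol (Theorem~\ref{thm:lower}). For $\GG\ge n^2$, deposits of order $\GG/n^2$ are the best possible, and they are attainable exactly when $g=\Omega(n)$.

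\section{Related Work}

\paragraph{Byzantine consensus.}
Dwork, Lynch and Stockmeyer~\cite{dls} solve consensus under partial synchrony against $f$ Byzantine players whenever $n>3f$. We use such a protocol as a black box. It is the only external result on which our proofs depend.

\paragraph{Rational consensus.}
Robustness is due to Abraham et al.~\cite{adgh}, and baiting in consensus to Ranchal-Pedrosa and Gramoli~\cite{trap}. Srivastava and Gujar~\cite{sg} showed that \Trap{} has a further equilibrium that ends in disagreement. The discussion in~\cite{snare} sketches fixed rewards for $C\le4f$, with deposit $(a{-}1)\GG/(3f{+}1)$ for $a$ branches, and leaves their analysis to future work. We take from it the idea of dropping the winner consensus. STAKE~\cite{stake} treats repeated consensus for coalitions below about $2n/3$. It relies on several members betraying, and on network partitions being unlikely to succeed. CoBRA~\cite{cobra} and Avarikioti et al.~\cite{smr} study state machine replication, where gains have no a priori bound, and their protocols use synchrony.

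\paragraph{Rewarding informers.}
The quadratic effect of offering one informer the penalties of all the others comes from Chainlink~\cite{chainlink}. Mouallem et al.~\cite{alert} prove tight quadratic bounds for rational nodes that alert a trusted contract over a synchronous network. Our lower bound for stability uses their accounting. Our upper bounds must also cope with Byzantine players, a hostile scheduler, and recipients that may belong to the coalition. Protecting informers with noise is an idea of Chassang and Padr\'o i Miquel~\cite{cp}; see also~\cite{rk}. We analyse the noise by the moment method used for R\'enyi differential privacy~\cite{mironov}. Denying players a proof of their own loyalty is the principle of receipt-free voting~\cite{bt}.

\paragraph{Accountability and fork analysis.}
The round of signed votes that we append to consensus is that of ABC~\cite{abc} and \Snare{}. The branch thresholds are those of ZLB~\cite{zlb}.

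\section{Model}\label{sec:model}

There are $n>3f$ players, $f\ge1$, and a quorum has size $h=n-f$. A coalition $D=K\cup T$ has at most $k\ge1$ rational members $K$ and at most $t\le f$ Byzantine members $T$. We write $C=k+t\le n$. The other players are \emph{correct} and follow the protocol. As in~\cite{trap}, coalition members know who is correct. Values have a fixed length, and there are at least $f{+}1$ of them.

The network is partially synchronous, and every message is eventually delivered. Channels are FIFO, authenticated and private. Privacy means that the scheduler sees endpoints, lengths, decisions and the states of Byzantine players, but no other contents or states. Signatures of correct players cannot be forged. Coalition members may share their keys, but only a player itself can use its channels.

Consensus requires that, with probability one, all correct players decide the same value, and that they decide $v$ if all their inputs are $v$. A protocol is \emph{$f$-immune} if it solves consensus whenever at most $f$ players deviate.

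\subsection{An extensive form game}

As in~\cite{snare}, the scheduler and the players move in turn. A strategy maps a player's local state, which includes a private random tape, to an action. Coalition members may send arbitrary messages.

For a complete run $z$, let $\mathsf{cons}(z)\in\{0,1\}$ indicate that consensus holds. Let $a(z)$ be the number of distinct values decided by correct players, or $1$ if there is none. The run \emph{forks} if $a(z)\ge2$.

Each player deposits $\LL\ge0$. A \emph{settlement} is a set $S(z)$ of slashed players together with rewards $R_i(z)\ge0$. Correct players compute it from their views and must converge to the same result, which is then enforced. No correct player may be slashed, and $\sum_iR_i\le\LL|S|$. If nobody is correct, nothing is transferred. A rational player has utility
\begin{equation}\label{eq:u}
u_i=\mathsf{cons}+\ell_i+R_i-\LL\cdot\mathbf 1[i\in S].
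\end{equation}
Here the \emph{loot rule} $\ell$ is any function of the run with
\[
\ell_i\ge0,\qquad \sum_{i\in K}\ell_i\le(a-1)\GG .
\]
This is the utility of~\cite{snare}, except that we allow several rewards and any division of the loot. In particular, the coalition may pay some members extra and exclude traitors.

\subsection{Solution concepts}

A \emph{scenario} consists of inputs, a loot rule, a coalition with $K\neq\emptyset$, strategies for $T$ and the scheduler, and a joint deviation $\phi_K$. The \emph{profit} of $i\in K$ is its expected utility under $\phi_K$, minus its expected utility when $K$ follows the protocol. Its \emph{temptation} $\Delta_i\ge0$ is the supremum of what it gains in expectation by replacing $\phi_i$ while all other strategies stay fixed.

\begin{definition}[Robustness~\cite{adgh,trap,snare}]\label{def:robust}
A protocol is $\epsilon$-$(k,t)$-\emph{robust} if in every scenario some member of $K$ has profit at most $\epsilon$.
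\end{definition}

The member may depend on the scheduler, as in~\cite[Def.~2.1]{trap}. Rational agreement asks for an $f$-immune protocol that is robust with $k+t>f$.

Definition~\ref{def:robust} ranges over all deviations, including those that a member would abandon. Baiting works precisely by making members abandon a deviation. To measure it we restrict to self-enforcing deviations, in the spirit of coalition-proofness~\cite{bpw}.

\begin{definition}[Stability]
A protocol is $(k,t)$-\emph{stable} if the following holds for every $\epsilon\ge0$. In every scenario in which all temptations are at most $\epsilon$, some member of $K$ has profit at most $\epsilon$.
\end{definition}

Stability is weaker than $0$-robustness. It does exclude a profitable equilibrium in which nobody baits, which the existence of a baiting equilibrium does not.

\section{The \Lure{} Protocol}

\subsection{The layers of \Lure{}}

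Algorithm~\ref{alg:wrap} obtains a \emph{predecision} from any $f$-immune consensus protocol, votes for it, and optionally audits it. A \emph{certificate} for $v$ consists of $h$ signed votes for $v$ from distinct players, encoded with fixed length. A \emph{voucher} is a signed statement that names a beneficiary. Its worth $b$ is a parameter.

\begin{algorithm}[ht]
\caption{\Lure{} wrapper}\label{alg:wrap}
\small
\begin{algorithmic}[1]
\State $v\gets\textsc{Consensus}(\text{input})$
\State broadcast a signed vote for $v$
\State wait for a certificate for $v$
\If{an audit is configured}
\State run Algorithm~\ref{alg:sealed} or Algorithm~\ref{alg:lottery}
\State broadcast $\textsc{Clear}(v)$
\State wait for $\textsc{Clear}(v)$ from $h$ players
\EndIf
\State decide $v$
\end{algorithmic}
\end{algorithm}

\subsection{Protocol specification}

\paragraph{Reports.}
A round-$\rho$ \emph{report} for $v$ contains $\rho$, a certificate for $v$, the sender's signed vote for $v$, and a \emph{secret field} as long as a certificate. Malformed messages are not reports. A report is an \emph{alarm} if its secret field is a certificate for a value other than $v$. Correct players fill the field with zeros. They never sign or forward secret fields.

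In $\textsc{Sample}(\rho)$, a player with predecision $v$ sends everyone a round-$\rho$ report for $v$. It keeps only the first round-$\rho$ report from each sender, and waits until $h$ kept reports are for $v$. The first $h$ of these form its \emph{sample}. This procedure does not read the secret fields.

\begin{algorithm}[ht]
\caption{Sealed audit with $r$ rounds}\label{alg:sealed}
\small
\begin{algorithmic}[1]
\For{$\rho=1,\dots,r$}
\State $\textsc{Sample}(\rho)$
\State broadcast a signed $\textsc{Seal}(\rho,v)$
\State wait for $\textsc{Seal}(\rho,v)$ signed by $h$ players
\State forward these $h$ seals to everyone
\State \emph{open} the sample: read its secret fields
\If{it contains an alarm}
\State broadcast a voucher for the first alarm's sender
\State stop
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Lottery audit with $X$ blanks}\label{alg:lottery}
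\small
\begin{algorithmic}[1]
\State $\textsc{Sample}(1)$
\State fill an urn with $X$ blank tickets and one ticket for each sender of an alarm in the sample
\State draw three tickets uniformly, with replacement
\State send every player a reply of the same length: a voucher for the owner of the first ticket, if any, and padding for the others
\State if the second and third tickets are both non-blank, stop; otherwise \emph{pass}
\end{algorithmic}
\end{algorithm}

\paragraph{Settlement.}
At all times, even after stopping or deciding, a correct player records the votes and vouchers that it receives outside secret fields. For each signer it forwards to everyone the first two distinct votes and the first two distinct vouchers. It slashes every signer of two distinct votes or two distinct vouchers. If at least $n-2f$ players are slashed, each recorded voucher of an unslashed signer pays $b$ to its beneficiary, even a slashed one. The remaining slashed funds are burned.

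The lottery audit has one further rule. Once a player has slashed $n-2f$ players, it broadcasts \textsc{Halt} and takes part only in the settlement.

\section{Finalization Thresholds}

We use the parameters
\[
g=\max(1,h-C),\quad \bar a=1+\lfloor f/g\rfloor,\quad \kappa=n-2f-t.
\]
A branch needs $g$ correct players, there are at most $\bar a$ branches, and a fork needs $\kappa\ge1$ rational equivocators. The coalition size needed for $a$ branches~\cite{zlb} is
\[
\Cf(a)=\left\lceil\frac{ah-n}{a-1}\right\rceil=h-\left\lfloor\frac f{a-1}\right\rfloor .
\]
The largest loot per rational member of such a coalition is
\begin{equation}\label{eq:s}
s^*=\max_{2\le a\le\bar a}\frac{(a-1)\GG}{\Cf(a)-t},
\end{equation}
with $s^*=0$ if $\bar a=1$. Note that $\bar a\ge2$ exactly when $C\ge n-2f$.

In a given scenario, let $c=n-|D|$ and $\gamma=\max(1,h-|D|)$. Then $\gamma\ge g$ and $c\le f+\gamma$.

\begin{lemma}[Quorums]\label{lem:quorum}
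In every run of \Lure{}:
\begin{enumerate}[label=(\roman*),leftmargin=1.8em]
\item When a correct player finishes waiting for votes, round-$\rho$ seals or \textsc{Clear} messages for $v$, at least $\gamma$ correct players with predecision $v$ have sent such a message.
\item $a(z)\le\bar a$.
\item Samples of two correct players with different predecisions share at least $\kappa$ senders from $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) At least $h-|D|$ senders are correct, and the waiting player has sent the message itself. (ii) By (i), a fork has $a(z)\gamma\le c\le f+\gamma$. (iii) The samples share $2h-n=n-2f$ senders. Each reported two values and so lies in $D$. At most $t$ lie in $T$.
\end{proof}

The standard partition argument shows that no protocol avoids these forks.

\begin{lemma}[Partition]\label{lem:split}
Take any $f$-immune protocol, $2\le a\le\bar a$ and $\eta>0$. There are inputs and strategies, with $|T|=t$ and $|K|=\Cf(a)-t\le k$, such that:
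\begin{enumerate}[label=(\roman*),leftmargin=1.8em]
\item if $K$ follows the protocol, each member has utility $1$;
\item under $\phi_K$, $\Pr[a(z)\ge a]\ge1-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e=\lfloor f/(a-1)\rfloor$. Since $a\le\bar a$ we have $e\ge g$, so $\Cf(a)=h-e\le C$. Choose $D$ of this size. Among the $f+e\ge ae$ correct players choose disjoint groups $A_1,\dots,A_a$ of size $e$, and give them distinct inputs $v_1,\dots,v_a$.

The scheduler activates $K$ first and then proceeds round-robin. Until a fixed time $H$ it promptly delivers the messages inside each set $D\cup A_j$, and holds all others. From time $H$ on it is synchronous.

Under $\phi_K$, each member first sends $T$ a signal that the protocol never sends. A Byzantine player that does not receive these signals at its first step follows the protocol. So if $K$ follows the protocol, the views are those of a run in which everybody is correct. Nobody is slashed or rewarded, which gives (i).

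After the signal, each member of $D$ runs $a$ copies of the protocol. Copy $j$ has input $v_j$ and communicates only with $A_j$ and with the other copies numbered $j$. As $|D\cup A_j|=h$, until time $H$ these participants see a synchronous run in which all inputs are $v_j$ and $f$ players are silent. In that run $A_j$ decides $v_j$ almost surely. For large $H$, a union bound gives (ii).
\end{proof}

\section{Analysis}

\subsection{Immunity and settlement}

Let $\EE$ be the event $|S|\ge n-2f$. For $i\in K$, let $w_i$ be the value of the first report that $i$ sends to a correct player, with simultaneous messages taken in a fixed order. Let $B_i$ be the event that $i$ also sends a correct player a report for a value other than $w_i$.

\begin{lemma}\label{lem:settle}
With either audit or with none, \Lure{} is $f$-immune. In every run the correct players converge to one settlement, and $S\subseteq D$. Outside $\EE$ no reward is paid. On $\EE$,
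\[
c\le2f,\qquad |S\cap K|\ge\kappa,\qquad \textstyle\sum_iR_i\le2fb .
\]
Finally, $B_i$ implies both $\EE$ and $i\in S$.
\end{lemma}
\begin{proof}
If at most $f$ players deviate, all correct players predecide the same valid $v$. No other value has a certificate, so there are no alarms. Nobody halts, since $f<n-2f$. The at least $h$ correct players complete every wait and decide $v$.

If the correct players together record two distinct votes or vouchers of a signer, forwarding gives each of them two. If they record just one, each of them gets that one. This proves convergence. A correct player signs at most one vote and one voucher, so $S\subseteq D$. On $\EE$ at most $2f$ players are unslashed, and each has at most one recorded voucher. The three bounds follow.

On $B_i$, correct players record two votes of $i$ and certificates for two values. The certificates share $n-2f$ signers.
\end{proof}

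\subsection{The exact deposit for robustness}

\begin{theorem}\label{thm:robust}
For any $C\le n$ and $\epsilon\ge0$, an $f$-immune $\epsilon$-$(k,t)$-robust protocol with deposit $\LL$ exists if and only if
\[
\LL\ge s^*-1-\epsilon .
\]
In that case \Lure{} without an audit is such a protocol.
\end{theorem}
\begin{proof}
For sufficiency take $b=0$. A run without a fork gives $K$ total utility at most $|K|$. In a run with $a\ge2$ decided values, $a\le\bar a$ and correct players record $a$ certificates. An unslashed player appears in at most one of them. So $a(h-|S|)\le n-|S|$, that is, $|S|\ge\Cf(a)$. At least $y=\Cf(a)-t$ members of $K$ are therefore slashed, and
\[
\sum_{i\in K}u_i\le(a-1)\GG-y\LL\le y(s^*-\LL)\le|K|(1+\epsilon).
\]
Hence some member has expected utility at most $1+\epsilon$. Following the protocol gives it $1$.

For necessity let $a$ attain~\eqref{eq:s}, apply Lemma~\ref{lem:split}, and split the loot equally. Every member has expected utility at least $(1-\eta)s^*-\LL$. If $\LL<s^*-1-\epsilon$, this exceeds $1+\epsilon$ for small $\eta$.
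\end{proof}

\subsection{Impossibility of stability with smaller deposits}

\begin{theorem}\label{thm:lower}
Every $f$-immune $(k,t)$-stable protocol has $\LL\ge(s^*-1)/n$.
\end{theorem}
\begin{proof}
Suppose $n\LL+1<s^*$, and apply Lemma~\ref{lem:split} with $a$ attaining~\eqref{eq:s}. Split the loot equally among the members of $K$ that acted as $\phi_K$ prescribes for their tapes.

Fix all tapes and let one member change its strategy. If its actions stay the same, so does its utility. Otherwise it gets no loot, and its utility is at most $1+(n-1)\LL<s^*-\LL$. This is a loss on the tapes where $\phi_K$ produces at least $a$ branches. On the other tapes it gains at most $n\LL+1$.

So all temptations are at most $\eta(n\LL+1)$, and all profits are at least $(1-\eta)s^*-\LL-1$. As $\eta\to0$ the first bound tends to zero and the second to a positive number. This contradicts stability.
\end{proof}

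\subsection{From lone baiting to stability}

\begin{definition}\label{def:lure}
An audit is \emph{$(\alpha,\beta)$-luring}, for $\alpha>0$ and $\beta\ge0$, if in every scenario each $i\in K$ has a possibly mixed strategy $\psi_i$ with two properties. First, $\psi_i$ acts as $\phi_i$ until $B_i$ occurs. Second,
\[
\sum_{i\in K}\E[W_i]\ \ge\ \alpha\,\E[a-1]-\beta\Pr[\EE].
\]
Here $W_i$ counts the vouchers paid to $i$ when it alone switches to $\psi_i$, with $W_i=0$ outside $B_i$. The right side is evaluated under $\phi_K$.
\end{definition}

A coalition may expose itself on purpose and use the vouchers to pay for loyalty. The next lemma charges such payments to the burned deposits.

\begin{lemma}\label{lem:account}
With an $(\alpha,\beta)$-luring audit, \Lure{} is $(k,t)$-stable if
\[
b=2\GG/\alpha\quad\text{and}\quad\LL\ge1+(4f+\beta)b/\kappa .
\]
\end{lemma}
\begin{proof}
The rewards are funded, because $2fb\le\kappa\LL$. Under $\phi_K$ put $A=\GG\,\E[a-1]$, $\pi=\Pr[\EE]$ and $M=\E|S\cap K|$. By Lemma~\ref{lem:settle}, $M\ge\kappa\pi$ and $\sum_i\Pr[B_i]\le M$. The total profit $\Pi$ of $K$ satisfies
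\[
\Pi\le A+2fb\pi-\LL M .
\]

Compare $\phi_i$ with $\psi_i$ on the same tapes. The event $B_i$ is the same for both, and outside it the runs coincide. On $B_i$, player $i$ is slashed under $\phi_i$, so its utility is at most $1+\ell_i+R_i-\LL$. Under $\psi_i$ its utility is at least $bW_i-\LL$, however the coalition retaliates. Summing over $i$,
\begin{align*}
\sum_i\Delta_i&\ge b\sum_i\E[W_i]-M-A-2fb\pi\\
&\ge A-M-(2f+\beta)b\pi .
\end{align*}
Therefore
\[
\sum_i\Delta_i-\Pi\ge(\LL-1)M-(4f+\beta)b\pi\ge0 .
\]
If all temptations are at most $\epsilon$, then so is the average profit.
\end{proof}

\section{The Sealed Audit}

One round of seals is not enough. The coalition could obtain seals from correct players to which it has itself sent alarms, and then test its members on one further player. However, the players used in this way drop out. A fork can afford only $f-g$ such losses over all rounds, so the baiter picks its round at random.

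\begin{lemma}\label{lem:sealed}
Let $C\ge n-2f$ and $g_r=g-(f-g)/r>0$. The sealed audit is $(\kappa g_r/(\bar a-1),\,0)$-luring.
\end{lemma}
\begin{proof}
\emph{The strategy.}
For a round $\rho$, the strategy $\psi_{i,\rho}$ runs $\phi_i$ as a subroutine. Whenever $\phi_i$ sends a correct player a round-$\rho$ report for a value other than $w_i$, it overwrites the secret field with a certificate for $w_i$. It holds such a certificate from its first report. The subroutine is not told of the change. Let $\psi_i$ choose $\rho$ uniformly, and let $W_{i,\rho}$ be the value of $W_i$ under $\psi_{i,\rho}$.

Fix all tapes, and suppose that the run $z$ under $\phi_K$ forks.

\emph{Few players are alarmed.}
Let $d_\rho$ count the correct players whose round-$\rho$ sample in $z$ contains an alarm. Such a player enters no later round and never sends \textsc{Clear}. By Lemma~\ref{lem:quorum}(i), at least $2\gamma$ correct players do send \textsc{Clear}. Hence
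\begin{equation}\label{eq:dirty}
\sum_\rho d_\rho\le c-2\gamma\le f-\gamma .
\end{equation}

\emph{Pairing two branches.}
Fix $\rho$ and consider the round-$\rho$ openings by correct players in $z$. Let $\theta_1$ be the first, by a player with predecision $v_1$. Let $\theta_2$ be the first by a player with a different predecision $v_2$. Both exist, because a player that decides has opened every round.

By Lemma~\ref{lem:quorum}(i), at least $\gamma$ correct players with predecision $v_j$ fixed their round-$\rho$ samples before $\theta_j$. At least $\gamma-d_\rho$ of these samples contain no alarm. Form $\max(0,\gamma-d_\rho)$ disjoint pairs $(q_1,q_2)$ of such players, where $q_j$ has predecision $v_j$. By Lemma~\ref{lem:quorum}(iii), the samples of each pair share $\kappa$ senders from $K$.

\emph{Each shared sender can earn a voucher.}
Let $i$ be one of them. Put $j=1$ if $w_i\ne v_1$, and $j=2$ otherwise. In both cases $v_j\ne w_i$, and no correct player with predecision other than $w_i$ opens round $\rho$ before $\theta_j$.

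Let $z'$ be the run in which $i$ switches to $\psi_{i,\rho}$. The overwritten fields are read only when a correct player with predecision other than $w_i$ opens round $\rho$. Lengths are unchanged and channels are private. By induction on the steps, $z'$ therefore agrees with $z$ until $\theta_j$, apart from the contents of those fields.

So in $z'$ the sample of $q_j$ has the same senders, and its only alarm comes from $i$. The player that opens at $\theta_j$ has already forwarded $h$ seals for $(\rho,v_j)$. Whatever the coalition does next, $q_j$ receives them, opens, and broadcasts a voucher for $i$. The voucher is paid, because $B_i$ holds and $q_j$ is correct.

\emph{Summing.}
Different pairs give different signers, so $\sum_iW_{i,\rho}\ge\kappa(\gamma-d_\rho)$. By~\eqref{eq:dirty},
\[
\frac1r\sum_\rho\sum_iW_{i,\rho}\ge\kappa\Bigl(\gamma-\frac{f-\gamma}r\Bigr)\ge\kappa g_r .
\]
Take expectations over the tapes and use $\Pr[a\ge2]\ge\E[a-1]/(\bar a-1)$.
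\end{proof}

\begin{theorem}\label{thm:sealed}
Let $C\ge n-2f$ and $g_r>0$. With the sealed audit and $b=2(\bar a-1)\GG/(\kappa g_r)$, \Lure{} is $(k,t)$-stable if
\begin{equation}\label{eq:sealed}
\LL\ge1+\frac{8f(\bar a-1)\GG}{\kappa^2g_r}.
\end{equation}
For $n=5f{+}1$ and $r=\lceil2f/g\rceil$, the deposit $1+4\GG/g^2$ suffices.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:account} and~\ref{lem:sealed}. For the last claim, use $g_r\ge g/2$, $\bar a-1\le f/g$ and $\kappa>2f$.
\end{proof}

Finalization takes $2r+2$ message delays. Throughout the fork regimes of \Snare{} we have $g>f/3$, so this choice gives $r\le6$.

\section{The Lottery Audit}

When $g=1$, a coalition can lead each correct player through the protocol alone and watch the result. Seals then delay nothing. In the lottery audit, one more alarm moves the probabilities of the visible outcomes by only $O(1/X)$. Set
\[
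\lambda=\lceil2\log_2(2n)\rceil,\qquad X=\lceil6\sqrt{n\lambda}\,\rceil ,
\]
so that $2\le\lambda\le X$.

\begin{lemma}\label{lem:lottery}
The lottery audit is $\bigl(\frac{\kappa g}{8(X+1)},\,2f\bigr)$-luring.
\end{lemma}
\begin{proof}
For a correct player $q$ that draws, let $x_q$ be the number of alarms in its sample. Let $U_q$ be the set of senders $i\in K$ in its sample for which $w_i$ differs from the predecision of $q$. Let $F_q\subseteq U_q$ contain those whose report is not an alarm. All three are determined before the draw. Define
\[
Y_i=\sum_{q:\,i\in F_q}\frac1{X+x_q+1}.
\]
If $Y_i>0$ then $B_i$ holds and $c\le2f$. Thus always $Y_i\le2f$.

\emph{Step 1: forks make $\sum_iY_i$ large.}
Call $q$ \emph{heavy} if $|U_q|\ge\kappa/2$. If $q$ and $q'$ draw with different predecisions, their $\kappa$ shared rational senders lie in $U_q\cup U_{q'}$, so one of them is heavy. Hence all players that draw and are not heavy have the same predecision. By Lemma~\ref{lem:quorum}(i), each decided value has at least $g$ correct players that pass. So at least $g(a-1)$ heavy players pass.

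With $x$ alarms, the probability of passing is
\[
p(x)=1-\Bigl(\frac x{X+x}\Bigr)^2\le\frac{2X}{X+x}\le\frac{2(X+1)}{X+x+1}.
\]
A heavy $q$ has $|F_q|\ge\kappa/2-x_q$, and therefore
\[
\frac{|F_q|}{X+x_q+1}\ge\frac{\kappa\,p(x_q)}{4(X+1)}-1 .
\]
Heavy players exist only on $\EE$, and there are then at most $2f$. The expected sum of $p(x_q)$ over heavy players is the expected number of them that pass. Summing under $\phi_K$ gives
\begin{equation}\label{eq:Y}
\sum_i\E[Y_i]\ge\frac{\kappa g\,\E[a-1]}{4(X+1)}-2f\Pr[\EE].
\end{equation}

\emph{Step 2: the strategy.}
The strategy $\psi_i$ runs $\phi_i$ as a subroutine. Consider the first round-$1$ report that $\phi_i$ sends to a correct player $q$. By FIFO delivery it is the only one that $q$ keeps. If it is for a value other than $w_i$ and is not an alarm, $\psi_i$ turns it into an alarm. If $q$ then replies with a voucher, $\psi_i$ saves it and shows the subroutine padding.

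Once it has received \textsc{Halt} from every correct player, $\psi_i$ broadcasts any saved vouchers. On $B_i$ this moment arrives by Lemma~\ref{lem:settle}. By then all draws are over and all replies have arrived. Every saved voucher is paid.

Omit this last broadcast, which cannot affect a draw. Rewrite the run by restoring the original reports and replacing saved vouchers by padding. From each draw retain only two outcomes: which of the original alarm senders wins, if any, and whether $q$ passes. Let $P'$ be the law of this rewritten run, with expectation $\E'$. Let $P$ be the law of the same data under $\phi_K$.

At a draw with $i\in F_q$ in the rewritten run, the true urn has $X+x_q+1$ tickets, one of which belongs to $i$. Hence
\begin{equation}\label{eq:WY}
\E[W_i]\ge\E'[Y_i].
\end{equation}

\emph{Step 3: the two laws are close.}
The transition probabilities of $P$ and $P'$ differ only at draws with $i\in F_q$. So $\Lambda=dP/dP'$ is a product of at most $2n$ factors, one for each retained outcome, and all of them arise after $B_i$ has occurred. We claim that, given the past, each factor $Z$ satisfies
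\begin{equation}\label{eq:Z}
\E'Z=1,\quad Z\le1+\tfrac1X,\quad \E'(Z-1)^2\le\tfrac4{X^2}.
\end{equation}
The equality holds because $Z$ is a likelihood ratio and every outcome possible under $P$ is possible under $P'$. Write $x=x_q$. For the winner, $Z$ equals
\[
\frac{X+x+1}{X+x}\quad\text{or}\quad\frac{X(X+x+1)}{(X+1)(X+x)},
\]
and both are within $1/X$ of $1$.

For passing, put $y=\frac x{X+x}$ and $y'=\frac{x+1}{X+x+1}$. The player stops with probability $y^2$ under $P$ and $y'^2$ under $P'$. If it stops, $Z\le1$. If it passes, $Z\le\frac{1-y}{1-y'}\le1+\frac1X$. Since $y'-y=\frac{1-y'}{X+x}$,
\[
\E'(Z-1)^2=\frac{(y'^2-y^2)^2}{y'^2(1-y'^2)}\le\frac{4(y'-y)^2}{1-y'}\le\frac4{X^2}.
\]
This proves~\eqref{eq:Z}.

As $2\le\lambda\le X$, Taylor's theorem on $[0,1+1/X]$ gives
\[
Z^\lambda\le1+\lambda(Z-1)+\tfrac32\lambda^2(Z-1)^2 .
\]
So $\E'Z^\lambda\le\exp(6\lambda^2/X^2)$ given the past. We apply this to the factors in turn, starting when $B_i$ occurs. Since $12n\lambda^2/X^2\le\lambda/3$ and $P'(B_i)=P(B_i)$,
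\[
\E'[\Lambda^\lambda\mathbf 1_{B_i}]\le \exp(\lambda/3)P(B_i)\le2^{\lambda/2}\Pr[\EE].
\]
Outside $B_i$ we have $\Lambda=1$. Consequently
\begin{align*}
P(\Lambda>2)&=\E'[\Lambda\mathbf 1_{\Lambda>2}]\le2^{1-\lambda}\E'[\Lambda^\lambda\mathbf 1_{B_i}]\\
&\le2^{1-\lambda/2}\Pr[\EE]\le\Pr[\EE]/n .
\end{align*}

\emph{Step 4: conclusion.}
Splitting on the event $\Lambda\le2$ gives
\[
\E[Y_i]\le2\E'[Y_i]+2f\Pr[\EE]/n .
\]
Sum over the at most $n$ members of $K$, and apply~\eqref{eq:Y} and~\eqref{eq:WY}.
\end{proof}

\begin{theorem}\label{thm:lottery}
Let $C\le n$. With the lottery audit and $b=16(X+1)\GG/(\kappa g)$, \Lure{} is $(k,t)$-stable if
\[
\LL\ge1+\frac{96f(X+1)\GG}{\kappa^2g}.
\]
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:account} and~\ref{lem:lottery}.
\end{proof}

\section{Summary of Regimes}

Table~\ref{tab:cmp} evaluates the bounds at the largest coalition covered by \Snare{}. The saving from the sealed audit grows linearly with $n$. At $n=101$ our deposit is still above the figure stated for \Snare{}, although that figure is not proved to give stability (Section~\ref{sec:impact}). The constants of the lottery audit make it an asymptotic result only.

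\begin{table}[ht]
\centering
\caption{$\LL/\GG$ for large $\GG$, with $n=5f{+}1$, $t=f$ and $C=\lfloor(11f{+}2)/3\rfloor$. The last column is~\eqref{eq:sealed} with $r=10$.}\label{tab:cmp}
\small
\begin{tabular}{@{}rccc@{}}
\toprule
$n$ & Robust (exact) & Stated in~\cite{snare} & Stable \\
\midrule
$101$ & $3.9\cdot10^{-2}$ & $4.8\cdot10^{-3}$ & $3.3\cdot10^{-2}$\\
$1001$ & $4.0\cdot10^{-3}$ & $4.7\cdot10^{-4}$ & $3.7\cdot10^{-4}$\\
$10001$ & $4.0\cdot10^{-4}$ & $4.7\cdot10^{-5}$ & $3.7\cdot10^{-6}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Correctness}

\begin{theorem}[Main]\label{thm:main}
In the model of Section~\ref{sec:model}, let $n=5f{+}1$, $t\le f$ and $C=k+t\le n$. \Lure{} is $f$-immune. If $C\le3f$, it is robust without deposits. If $C>3f$:
\begin{enumerate}[label=(\roman*),leftmargin=1.8em]
\item Without an audit it is $\epsilon$-$(k,t)$-robust whenever $\LL\ge s^*-1-\epsilon$, and no $f$-immune protocol is so with a smaller deposit. Moreover $s^*\le\GG/3$.
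\item With the sealed audit it is $(k,t)$-stable for $\LL=1+4\GG/g^2$.
\item With the lottery audit it is $(k,t)$-stable for $\LL=1+O\bigl(\frac{\GG}{g}\sqrt{\log n/n}\bigr)$.
\item If $\GG\ge n^2$, every $f$-immune $(k,t)$-stable protocol needs $\LL\ge(\bar a-1)\GG/(2n^2)$. The better of (ii) and (iii) is within a factor $O(\min\{\bar a,\sqrt{n\log n}\})$ of this bound.
\end{enumerate}
In particular, for fixed $\delta>0$, $\GG\ge n^2$ and $3f<C\le(4/5-\delta)n$, the optimal deposit for stability is $\Theta(\GG/n^2)$.
\end{theorem}
\begin{proof}
Immunity is Lemma~\ref{lem:settle}. For $C\le3f$ we have $s^*=0$, and Theorem~\ref{thm:robust} recovers the no-fork result of~\cite{snare}.

Part (i) is Theorem~\ref{thm:robust}, apart from the bound on $s^*$. For that bound let $u=a-1\in[1,f]$. The convex function $3u+f/u$ is at most $3f+1$ at both endpoints. So $\Cf(a)-t\ge3f+1-f/u\ge3u$.

Parts (ii) and (iii) are Theorems~\ref{thm:sealed} and~\ref{thm:lottery}, with $\kappa>2f$.

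For (iv), $s^*\ge(\bar a-1)\GG/n\ge2$, so Theorem~\ref{thm:lower} gives $\LL\ge s^*/(2n)$. The ratios follow from $1/g<\bar a/f$, $\bar a\le2(\bar a-1)$ and $1\le\GG/n^2$. Finally, $C\le(4/5-\delta)n$ gives $g\ge\delta n$, and so $\bar a=O(1)$.
\end{proof}

\section{Impact on Prior Work}\label{sec:impact}

\paragraph{\Snare{}.}
For large $\GG$, the deposits stated for the fork regimes of~\cite{snare} do not give robustness. Take its example $n=101$, $t=20$, $k=41$. The stated deposit is about $0.041\%$ of $\GG$, whereas $s^*=\GG/41$ is about $2.4\%$. Every rational member then profits from the deviation of Lemma~\ref{lem:split}. The argument in~\cite{snare} shows that baiting is a best response when $m-1$ others bait. It does not exclude the deviation in which none does. Theorem~\ref{thm:robust} gives the correct deposit for robustness, and Theorem~\ref{thm:sealed} shows that baiting does allow much smaller deposits against self-enforcing deviations.

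\paragraph{\Trap{}.}
Our bounds also apply to $n=3f{+}1$, for which~\cite{snare} reaches $C<5n/9$. Fix $\delta>0$ and let $t\le(1/3-\delta)n$, so that $\kappa\ge\delta n$. Theorem~\ref{thm:sealed} gives stability with deposit $1+O(\GG/n^2)$ up to $C=(2/3-\delta)n$. Theorem~\ref{thm:lottery} gives it with deposit $1+O(\GG\sqrt{\log n/n})$ for every $C$.

\section{Discussion}

\paragraph{Enforcement.}
Like the utility function of~\cite{snare}, equation~\eqref{eq:u} applies slashing and rewards even in runs that fork. Our upper bounds rely on this. The settlement converges, but no player learns when it is final. Chung and Liu-Zhang~\cite{late} show how on-chain slashing can fail when attackers censor the evidence until they withdraw.

\paragraph{Binding agreements.}
The stability proofs assume that a traitor can lose only the terms of~\eqref{eq:u}. They do not cover coalitions that impose outside penalties, as studied by Kelkar et al.~\cite{omerta}, or that observe their members' channels. The upper bound of Theorem~\ref{thm:robust} does not use privacy.

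\paragraph{After an attack.}
Robustness and stability are guarantees about incentives. A coalition that attacks regardless can fork the protocol or stall it, and \Lure{} does not attempt recovery. A coalition of size $h$ can also make certificates alone, so clients must rely on the decision of a correct player.

\section{Conclusion}

With enforceable deposits and gains counted over correct players' decisions, coalition size affects only the price of rational agreement. We determined that price exactly for robustness. For stability with $n=5f{+}1$, private channels and $\GG\ge n^2$, it is $\Theta(\GG/n^2)$ from $60\%$ to any fixed fraction below $80\%$, and $o(\GG)$ for every coalition size. For the largest coalitions, a factor of $O(\sqrt{n\log n})$ between our bounds remains open.

\end{document}
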